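\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loff}{\mathrm{Loss}_{\mathrm{off}}}
\newcommand{\Lon}{\mathrm{Loss}_{\mathrm{on}}}
\newcommand{\Lflat}{\mathrm{Loss}_{\mathrm{flat}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nb}{\bar\nu}

\begin{document}
\title{The Value of Length-Dependent Pricing for the Cloud}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cloud providers usually charge the same hourly price for jobs of all lengths. We study how much this costs a provider with $k$ pooled servers. Jobs arrive as a Poisson process and reveal their lengths, and demand exceeds capacity by a constant factor. The value of a job per unit time is independent of its length and has a distribution that is smooth at the market-clearing price. We measure the loss of welfare against the fluid upper bound. For every length distribution, the best dynamic flat price loses $\Theta(k^{1/3})$. We then give an explicit function $\Lambda$ of $k$ and the length distribution that describes the loss of unrestricted schemes. Even the offline optimum loses $\Omega(\Lambda)$. Online posted prices lose $O(\Lambda)$ if the lengths have a nonincreasing density, and $O(\Lambda\log^4k)$ in general. The constants depend neither on $k$ nor on the length distribution. In particular, the optimal loss is $\Theta((k/\log k)^{1/3})$ for exponential lengths, $\Theta(k^{\alpha/(1+2\alpha)})$ for Weibull lengths of shape $\alpha<1$, and $\Theta(\log k)$ for a Pareto distribution truncated at $k^2$. The same bounds hold for revenue, with the same prices, if values are regular and the market-clearing price exceeds the monopoly price.
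\end{abstract}

\section{Introduction}

The bill for a virtual machine is typically an hourly rate times a number of hours. Kash, Key, and Suksompong \cite{KKS} asked how much a provider would gain by letting the rate depend on the length of the job. For one server, and values per time step that are independent of length, they proved that the gain is at most a factor of two. They left open what happens when a job may use any free server, when arrivals are more fluid, and when welfare and revenue matter at the same time.

We study their question for $k$ pooled servers with Poisson arrivals in continuous time. Approximation ratios say little about a large pool, because even a fixed price comes within $O(\sqrt k)$ of a fluid upper bound of order $k$ \cite{LR}. What separates pricing schemes is their \emph{loss} against this bound, which one can read as a number of wasted servers. For smooth value distributions, Balseiro, Ma, and Zhang \cite{BMZ} reduced the loss to about $k^{1/3}$ with prices that respond to the number of free servers, and showed that this is optimal among such prices. The same exponent is optimal in single-server queues \cite{KR,QV}. One might therefore expect $k^{1/3}$ to be the unavoidable cost of random demand.

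We show that $k^{1/3}$ is instead the cost of flat pricing. The unavoidable cost depends on the length distribution and can be as small as $\log k$. Let $\nu$ be the length distribution, rescaled so that $\int\ell\,\nu(d\ell)=k$, and define $\Lambda>0$ by
\begin{equation}\label{eq:Lambda}
\Lambda=\int_0^\infty\frac{\nu((s,\infty))}{\Lambda+b(s)}\,ds,
\qquad\text{where}\qquad
b(s)=\int\min\Bigl(\ell,\frac{s^2}{\ell}\Bigr)\,\nu(d\ell).
\end{equation}
Suppose that demand exceeds capacity by a fixed factor and that the value distribution is smooth at the market-clearing price (Assumption~\ref{ass}). We prove the following bounds, with constants that are uniform over $k$ and over length distributions.
\begin{itemize}
\item The best flat scheme loses $\Theta(k^{1/3})$, even if it changes its price continuously and knows when every running job will finish (Theorem~\ref{thm:flat}).
\item Every allocation rule loses $\Omega(\Lambda)$, even if it sees all future jobs (Theorem~\ref{thm:lower}).
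\item Online length-dependent prices lose $O(\Lambda)$ if the lengths have a nonincreasing density (Theorem~\ref{thm:tight}), and $O(\Lambda\log^4k)$ for arbitrary lengths (Theorem~\ref{thm:general}).
\end{itemize}
Thus \eqref{eq:Lambda} gives both the online and the offline loss, up to a constant for nonincreasing densities and up to a polylogarithmic factor always. Our schemes do not depend on the objective, so one scheme achieves these bounds for welfare and revenue together whenever both satisfy the assumption.

The formula tells us when a price table is worth having. For a fixed distribution of the length $L$ with $\E[1/L]<\infty$, a flat price already has the optimal order of loss. For a fixed distribution with a nonincreasing density it never does, and every exponent in $(0,1/3)$ occurs. The reason is that short jobs are a cheap way to absorb the fluctuations caused by long ones. To free a server for a moment, it is better to turn away a marginal short job than a marginal long one. A flat price turns away both in the same proportion.

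Our schemes are randomized and use the history of the system and the two distributions. As in \cite{KKS}, a job cannot misreport its length.

\subsection{Related work}

The closest work is that of Balseiro et al.\ \cite{BMZ}, where the length of a job is not seen on arrival. For smooth values they prove a loss of $\Theta(\sqrt k)$ for static prices and $\tilde\Theta(k^{1/3})$ for stock-dependent prices, and they extend their policies to several customer classes. Kim and Randhawa \cite{KR} found the cube root in a single-server queue, and Qu and Varma \cite{QV} removed the logarithmic factor there. The upper bound in our Theorem~\ref{thm:flat} is a variant of these constructions. Constant-factor guarantees for static prices appear in \cite{LR,BES,ES}. Other models of posted prices for jobs of different lengths are studied in \cite{BFLMM,CDHKMS}.

For finitely many job types and a nondegenerate fluid program, Xie, Gurvich, and K\"u\c{c}\"ukyavuz \cite{XGK} showed that the online loss is $\Theta(\log k)$, and asked about the offline optimum. Bray \cite{Bray} proved that with two value classes and exponential service times the offline loss is $O(1)$, so that foresight removes almost all of the loss. Smooth values behave differently. We find that the offline loss is always $\Omega(\log k)$, and that for nonincreasing densities foresight is worth only a constant factor.

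Three of our tools have precedents. Correcting prices linearly in past demand errors is an idea of Jasin \cite{Jasin}, which Lei and Jasin \cite{LJ} applied to reusable resources with deterministic service times. Our protection against overflow is a form of trunk reservation \cite{Key}. Our lower bound builds a dual solution from local fluctuations at many scales, in the spirit of Ajtai, Koml\'os, and Tusn\'ady \cite{AKT}.

\section{Preliminaries}

There are $k\ge1$ identical servers, initially free. Jobs arrive as a Poisson process of rate $\lambda$. A job has a length $L>0$ with finite mean, and an independent value per unit time with continuous distribution function $F$. An accepted job starts at once on any free server and runs to completion. A rejected job is lost. We assume that $q=k/(\lambda\E L)<1$.

A \emph{pricing scheme} sees the length of an arriving job and either declines the job or posts a price per unit time. The job is accepted if its value is at least the price. The scheme may use randomness and the whole history, and it must decline when no server is free. It is \emph{flat} if its action does not depend on the length of the arriving job.

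It is convenient to replace a value $v$ by its \emph{rank} $z=(1-F(v))/q\in[0,1/q]$. Write $v(z)=F^{-1}(1-qz)$, and let $\nu$ be $q\lambda$ times the law of $L$. Jobs $(t,\ell,z)$ then form a Poisson process of intensity $dt\,\nu(d\ell)\,dz$, and $\int\ell\,d\nu=k$. The price $v(y)$ admits the ranks $z\le y$, so $v(1)$ is the market-clearing price.

We credit an accepted job with $\ell\phi(z)$ and write $\Phi(y)=\int_0^y\phi$. For welfare, $\phi=v$. For revenue, we take $F$ to be regular, in the sense that $yv(y)$ is concave and tends to $0$ as $y\to0$, and we let $\phi$ be its derivative. The expected credit of a pricing scheme is then its expected welfare or revenue.

\begin{assumption}\label{ass}
The function $\phi$ is nonincreasing, integrable, and differentiable at $1$, with $\mu:=\phi(1)>0$ and $\phi'(1)<0$.
\end{assumption}

We make this assumption throughout. For example, if values are uniform on $[0,1]$, it holds for welfare when $q<1$ and for revenue when $q<1/2$. Unless we say otherwise, the constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $q$ and $\phi$. Put $h=\frac12\min(1,1/q-1)$. The assumption implies that $|\phi(z)-\mu|\gtrsim|z-1|$ for all ranks, that $|\phi(z)-\mu|\lesssim|z-1|$ when $|z-1|\le h$, and that
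\begin{equation}\label{eq:Gamma}
\Gamma(y):=\Phi(1)+\mu(y-1)-\Phi(y)\asymp(y-1)^2 .
\end{equation}

If capacity had to hold only on average, the best credit per unit time would be the \emph{fluid bound} $k\Phi(1)$. Let $V_T$ be the expected credit that a rule collects from the jobs arriving in $[0,T]$. Its \emph{loss} is $\limsup_{T\to\infty}(k\Phi(1)-V_T/T)$. Let $\Lon$ and $\Lflat$ be the infimum of the loss over all pricing schemes and over flat schemes. Let $V_T^*$ be the expected maximum credit of a set of jobs arriving in $[0,T]$ that fits on $k$ servers, and put $\Loff=\liminf_{T\to\infty}(k\Phi(1)-V_T^*/T)$. Clearly $\Loff\le\Lon\le\Lflat$.

We use the notation
\[
\nb(s)=\nu((s,\infty)),\qquad \rho_s(\ell)=\min(1,s/\ell),\qquad W(s)=\int_{(0,s]}\ell\,d\nu,
\]
\[
n(s)=\int\ell\rho_s\,d\nu=\int_0^s\nb,\qquad b(s)=\int\ell\rho_s^2\,d\nu .
\]
A fixed fee of order $s$ per job deters a fraction of order $\rho_s(\ell)$ of the jobs of length $\ell$. So $n(s)$ measures the load that the fee sheds, and $b(s)$ measures the distortion that it causes. Both functions are continuous and increase from $0$ to $k$. The right side of \eqref{eq:Lambda} is positive, continuous, and decreasing in $\Lambda$, so $\Lambda$ is well defined.

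\begin{lemma}\label{lem:basic}
The following hold for all $s,\ell>0$.
\begin{enumerate}
\item[(a)] $W(s)\le b(s)\le n(s)=W(s)+s\nb(s)$.
\item[(b)] $b(s)/s^2$ is nonincreasing, and $\rho_s(\ell)^2b(\ell)\le b(s)$.
\item[(c)] If $B\ge\Lambda$, then $\int_0^\infty\nb/(B+b)\le B$ and $n(s)\le B(B+b(s))$.
\item[(d)] $\Lambda\ge1/2$ and $\log(2k)\lesssim\Lambda\lesssim k^{1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from the definitions, and (c) follows from \eqref{eq:Lambda} and the monotonicity of $b$. By Cauchy--Schwarz, $n^2/k\le b\le n$. Since $\Lambda=\int dn/(\Lambda+b)$, we get $\ln(1+k/\Lambda)\le\Lambda\le\frac\pi2\sqrt{k/\Lambda}$, which gives (d).
\end{proof}

\section{Flat Prices}

\subsection{Warm-Up: Two ways to cancel a fluctuation}

We start with an informal calculation, which is not used in the proofs. Over a time span $s$, the number of busy servers fluctuates by about $\sqrt{n(s)}$. A scheme can keep this many servers spare for the faster fluctuations and use prices to cancel the slower ones.

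Suppose that a flat price changes the acceptance rate of all jobs by a fraction $\epsilon$. This moves the occupancy by $\epsilon n(s)$ within time $s$, at a cost of $\epsilon^2k$ per unit time. Cancelling the fluctuation therefore costs $k/n(s)$. The minimum of $\sqrt n+k/n$ has order $k^{1/3}$, whatever the length distribution.

Now change the acceptance rate of length $\ell$ by $\epsilon\rho_s(\ell)$ instead. This moves the occupancy by $\epsilon b(s)$ at a cost of $\epsilon^2b(s)$, so cancelling the fluctuation costs $n(s)/b(s)$. If $\Pr[L\le s]=\sqrt s$ on $[0,1]$, then $n(s)\asymp ks$ and $b(s)\asymp ks^{3/2}$. The total is $\sqrt{ks}+s^{-1/2}$, whose minimum has order $k^{1/4}$. Equation \eqref{eq:Lambda} adds up costs of this kind over all time scales.

\subsection{A cube-root loss for every length distribution}

\begin{theorem}\label{thm:flat}
For every $k$ and every length distribution, $\Lflat\asymp k^{1/3}$.
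\end{theorem}

The proof, in Appendix~\ref{app:flat}, makes the first calculation above precise.

Note that length-dependent prices help only if they are also dynamic. Under a static table $v(y(\ell))$, Erlang's formula shows that the blocking probability depends only on $\int\ell y(\ell)\,d\nu$. Since $\Phi$ is concave, the flat price with the same offered load does at least as well.

\section{Length-Dependent Prices}

\subsection{A lower bound for the offline optimum}

\begin{theorem}\label{thm:lower}
For every $k$ and every length distribution, $\Loff\gtrsim\Lambda$.
\end{theorem}

Any nonnegative price on moments of time gives an upper bound on the offline optimum. We start from the constant price $\mu$ and raise it where the realized demand is high. The perturbation must remain bounded, and it must barely change the total price of a long job. We achieve both by using Haar functions with truncated coefficients. The proof is in Appendix~\ref{app:lower}.

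\subsection{Matching online schemes}

Our main result is that posted prices attain this bound.

\begin{theorem}\label{thm:tight}
If the length distribution has a nonincreasing density on $(0,\infty)$, then for every $k$,
\[
\Loff\asymp\Lon\asymp\Lambda .
\]
One pricing scheme has loss $O(\Lambda)$ for all objectives that satisfy Assumption~\ref{ass}.
\end{theorem}

Without a density we give up a polylogarithmic factor.

\begin{theorem}\label{thm:general}
For every $k$ and every length distribution, one pricing scheme has loss $O(\Lambda\log^4(2k))$ for all objectives that satisfy Assumption~\ref{ass}.
\end{theorem}

Both schemes begin with a linear correction (Appendix~\ref{app:linear}). Each surprise in the arrivals changes the future occupancy on an interval. We split this change into pieces at different time scales, and cancel each piece by slightly changing the prices of later jobs. The occupancy is then close to $k$, and a buffer of spare servers gives Theorem~\ref{thm:general} (Appendix~\ref{app:general}).

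A buffer of only $O(\Lambda)$ servers may overflow a constant fraction of the time, and rejecting all jobs at those times would cost $\Omega(k)$. For Theorem~\ref{thm:tight} we therefore add a sequence of stages, each more expensive and much less often active than the one before. An active stage rejects short jobs and marginal long jobs. It later refills the gap left by a long job with another marginal job that ends at almost the same time. The buffer that a stage needs is bounded by a piece of the integral \eqref{eq:Lambda}, up to terms whose sum is $O(\Lambda)$, and different stages use disjoint pieces. The details are in Appendix~\ref{app:tight}.

\subsection{Bounds for specific distributions}

\begin{corollary}\label{cor:examples}
Fix $q$, $\phi$, and the distribution of $L$, and let $k\to\infty$. The following hold with constants that may depend on all three.
\begin{enumerate}
\item[(i)] If $\E[1/L]<\infty$, then $\Loff\asymp\Lon\asymp\Lflat\asymp k^{1/3}$.
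\item[(ii)] If $L$ has a nonincreasing density, then $\Lon\lesssim(k/\log k)^{1/3}$. If the density is also bounded, then $\Loff\asymp\Lon\asymp(k/\log k)^{1/3}$.
\item[(iii)] If $L$ has a nonincreasing density and $\Pr[L\le s]\asymp s^\alpha$ as $s\to0$, where $0<\alpha<1$, then $\Loff\asymp\Lon\asymp k^{\alpha/(1+2\alpha)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix a small $s_0>0$. Then $\nb\asymp k$ on $(0,s_0]$, and the range $s>s_0$ contributes $O(1)$ to \eqref{eq:Lambda}. In (i) we have $b(s)\lesssim ks^2$, so $\Lambda\gtrsim\sqrt{k/\Lambda}$. Theorems~\ref{thm:flat} and~\ref{thm:lower} now give the claim.

For $s\le s_0$ we have $b(s)\asymp ks^2\log(1/s)$ in the bounded case of (ii), and $b(s)\asymp ks^{1+\alpha}$ in (iii). Define $\delta$ by $b(\delta)=\Lambda$. In both cases the integral in \eqref{eq:Lambda} has order $k\delta/\Lambda$, so $\delta\asymp\Lambda^2/k$ and $\log(1/\delta)\asymp\log k$. Substituting into $b(\delta)=\Lambda$ gives the stated orders, and Theorem~\ref{thm:tight} applies. An unbounded nonincreasing density still has $b(s)\gtrsim ks^2\log(1/s)$, which suffices for the upper bound in (ii).
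\end{proof}

Part (i) covers constant and lognormal lengths, part (ii) covers exponential lengths, and part (iii) covers Weibull and gamma lengths of shape $\alpha$. Two more examples show that the loss can be smaller than any power of $k$.
\begin{itemize}
\item Let the density be proportional to $1/(\ell\ln^2(1/\ell))$ on $(0,e^{-2})$. Then $\nb\lesssim k$ and $b(s)\gtrsim ks/\ln^2(1/s)$ on this interval. Splitting \eqref{eq:Lambda} at $s=1/k$ gives $\Lon=O(\log^3k)$.
\item Let the density be proportional to $(1+\ell)^{-3/2}$ on $(0,k^2)$, a truncated Pareto distribution. Then $n(1)\lesssim1$, and for $1\le s\le k^2$ we have $\nb(s)\lesssim s^{-1/2}$ and $b(s)\gtrsim s^{1/2}$. Hence $\Loff\asymp\Lon\asymp\log(2k)$, while $\Lflat\asymp k^{1/3}$. By Lemma~\ref{lem:basic}(d), no length distribution has a separation of larger order.
\end{itemize}

\section{Conclusion}

With smooth values and Poisson arrivals, the best flat price wastes about $k^{1/3}$ servers regardless of the job lengths. The best allocation wastes about $\Lambda$ servers, and posted prices match it up to a constant factor when the lengths have a nonincreasing density. The case for flat pricing in a large pool thus depends on how many short jobs there are. We mention three open questions.
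\begin{itemize}
\item How much of the factor $\log^4k$ in Theorem~\ref{thm:general} is necessary? Are the online and offline losses within a constant factor for every length distribution?
\item Can a loss of $O(\Lambda)$ be achieved by a table that depends only on the job length and the number of free servers?
\item What is the optimal loss if users can pad, split, or delay their jobs?
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:flat}}\label{app:flat}

A flat scheme accepts the ranks $z\le y(t)$ for some predictable process $y$. Let $Y(t)\le k$ be its occupancy. The jobs arriving in $[0,T]$ bring expected work $o(T)$ after time $T$, since $\E L<\infty$. Hence $\int_0^T\E Y=k\int_0^T\E y-o(T)$, and \eqref{eq:Gamma} gives
\begin{equation}\label{eq:flat}
k\Phi(1)-\frac{V_T}T=\frac1T\int_0^T\E\bigl[\mu(k-Y(t))+k\Gamma(y(t))\bigr]dt+o(1).
\end{equation}

\emph{Lower bound.} Suppose that the loss is less than $\epsilon k^{1/3}$, where $0<\epsilon\le1$. By \eqref{eq:flat}, for large $T$ the time averages of $\E[k-Y]$ and $\E|y-1|$ are $O(\epsilon k^{1/3})$ and $O(\sqrt\epsilon\,k^{-1/3})$, respectively.

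Choose $s$ with $n(s)=k^{2/3}/2$. For $\tau\ge s$, write $k-Y(\tau)=X-P-Q$ as follows. The variable $X$ is $k$ minus the number of jobs accepted by time $\tau-s$ that cover $\tau$. Among the jobs that arrive in $(\tau-s,\tau]$ and cover $\tau$, the variable $P$ counts those with $z\le1$, and $Q$ is the signed count of those with $z$ between $1$ and $y(t)$.

The variable $P$ is Poisson with mean $n(s)\ge1/2$ and is independent of $X$, so $\E|X-P|\gtrsim k^{1/3}$. Put $e(\tau)=\int_{\tau-s}^\tau\E|y(t)-1|\,\nb(\tau-t)\,dt$. The compensator of $Q$ has expected absolute value at most $e(\tau)$, and the martingale part has variance $e(\tau)$. Therefore
\[
k^{1/3}\lesssim\E[k-Y(\tau)]+e(\tau)+\sqrt{e(\tau)}.
\]
The time average of $e$ is $O(n(s)\sqrt\epsilon\,k^{-1/3})=O(\sqrt\epsilon\,k^{1/3})$. Averaging the display over $\tau$ gives $1\lesssim\epsilon^{1/4}$, as required.

\emph{Upper bound.} Let $a=\max(k^{1/3},1/\ln(1/q))$. When $x$ servers are free, use the threshold
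\[
y_x=\Bigl(1-\frac{x-1}k\Bigr)e^{1/a}\Bigl(\frac x{x+1}\Bigr)^2\in[0,1/q].
\]
By the insensitivity theorem of Brumelle \cite{Bru} (see \cite[Proposition~1]{BMZ}), the long-run distribution of $x$ satisfies $\pi_xky_x=\pi_{x-1}(k-x+1)$ for every length distribution. So $\pi_x\propto(x+1)^2e^{-x/a}$ on $\{0,\dots,k\}$, with a normalizing constant of order $a^3$. It follows that $\E x^2\lesssim a^2$ and $\E(x+1)^{-2}\lesssim a^{-2}$. Since $|y_x-1|\lesssim x/k+1/a+1/(x+1)$, equation \eqref{eq:flat} bounds the loss by $O(a+a^2/k+k/a^2)=O(k^{1/3})$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Call a job \emph{basic} if $z\le1$. View the basic jobs arriving in $[0,T]$ as intervals $x=[t,t+\ell)$. They form a Poisson process $\Pi$ of intensity $dx=dt\,\nu(d\ell)$. For a function $f$ of $\Pi$, let $\nabla_xf=f(\Pi\cup\{x\})-f(\Pi)$. We use two standard facts about Poisson processes \cite{LP}, the Mecke equation and the Poincar\'e inequality:
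\[
\E\sum_{x\in\Pi}f(x,\Pi)=\int\E f(x,\Pi\cup\{x\})\,dx,\qquad
\operatorname{Var}f\le\int\E(\nabla_xf)^2\,dx .
\]
For a function $f$ of time, define
\[
\mathcal E(f)=\int\frac{\nu(d\ell)}\ell\int_{\mathbb R}\Bigl(\int_t^{t+\ell}f\Bigr)^2dt .
\]

\begin{lemma}\label{lem:dual}
Let $G\ge0$. Suppose that for all large $T$ there is a function $\xi$ of time, determined by $\Pi$ and vanishing outside $[0,T]$, such that $|\xi|\lesssim1$, $\E\xi(\tau)=0$ for all $\tau$, $\int_x\nabla_x\xi\ge0$ for all $x$, and
\[
g_T:=\int\E\Bigl[\int_x\nabla_x\xi\Bigr]dx\gtrsim GT,\qquad
\int\E\,\mathcal E(\nabla_x\xi)\,dx\lesssim GT .
\]
Then $\Loff\gtrsim G$.
\end{lemma}

\begin{proof}
Take $\epsilon>0$ so small that $\mu+\epsilon\xi\ge0$. For a job with interval $x$, put $\zeta=\epsilon\ell^{-1}\int_x\xi$. The credit of any set of jobs that fits on $k$ servers is at most
\[
k\int_0^T(\mu+\epsilon\xi)+\sum\ell\,(\phi(z)-\mu-\zeta)^++\mu\cdot(\text{work after time }T),
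\]
where the last two terms range over all jobs arriving in $[0,T]$. The first term has mean $k\mu T$, and the third has mean $o(T)$. For the second, note that
\[
(\phi(z)-\mu-\zeta)^+\le\one[z\le1](\phi(z)-\mu-\zeta)+(|\zeta|-|\phi(z)-\mu|)^+ ,
\]
and that for fixed $\zeta$ the last term has integral $O(\zeta^2)$ over $z$. Apply the Mecke equation to the process of all jobs. Adding a job changes $\xi$ to $\xi+\nabla_x\xi$ if $z\le1$, and leaves it unchanged otherwise. We obtain
\[
V_T^*\le k\Phi(1)T-\epsilon g_T+O(\epsilon^2)\int\frac1\ell\,\E\Bigl[\Bigl(\int_x\xi\Bigr)^2+\Bigl(\int_x\nabla_x\xi\Bigr)^2\Bigr]dx+o(T).
\]
By the Poincar\'e inequality, the first square contributes at most $\int\E\,\mathcal E(\nabla_x\xi)\,dx\lesssim GT$ to the integral. The second contributes $O(g_T)$, because $0\le\int_x\nabla_x\xi\lesssim\ell$. Taking $\epsilon$ to be a small constant proves the lemma.
\end{proof}

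We apply the lemma twice. Let $\operatorname{clip}_c$ denote truncation to $[-c,c]$.

\emph{First application.} Let $G_1=\int\ell\,(1+n(\ell))^{-1}\nu(d\ell)$, and note that $G_1\ge k/(1+k)\ge1/2$. Let $Z(\tau)$ be the sum of $1/(1+n(\ell))$ over the basic jobs covering $\tau$, minus its mean. Its variance is at most $\int dW/(1+W)^2\le1$. On $[0,T]$ put $\xi=\operatorname{clip}_3Z-\E\operatorname{clip}_3Z$. For a job $x$ of length $\ell_0$ and $\tau\le T$,
\[
0\le\nabla_x\xi(\tau)\le\frac{\one[\tau\in x]}{1+n(\ell_0)} .
\]
The upper bound is attained when $|Z(\tau)|\le2$, which has probability at least $3/4$. Hence $g_T\gtrsim G_1T$ for large $T$. If $|f|\le\one_x$, then $\int(\int_t^{t+\ell}f)^2dt\le\min(\ell,\ell_0)\,\ell\ell_0$, and so $\mathcal E(f)\le\ell_0n(\ell_0)$. Thus $\mathcal E(\nabla_x\xi)\le\ell_0/(1+n(\ell_0))$, and the lemma gives $\Loff\gtrsim G_1$.

\emph{Second application.} For each $j\ge0$ with $b_j:=4^j\Lambda<k$, choose $\theta_j$ with $b(\theta_j)=b_j$, and put $a_j=\theta_j\nb(\theta_j)$. Lemma~\ref{lem:basic} gives $\theta_{j+1}\ge2\theta_j$ and $a_j\le2\Lambda b_j$. Let $G_2=\sum_ja_j/b_j$.

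For each $j$, divide $[0,T]$ into cells of length $\theta_j$, discarding the remainder. For such a cell $I$, let $\chi_I$ be $-1$ on its left half, $+1$ on its right half, and $0$ elsewhere. Let $N_I$ count the basic jobs longer than $\theta_j$ that start in $I$. It is Poisson with mean $a_j$. Put
\[
c_I=b_j^{-1}\operatorname{clip}_{2\sqrt{a_j}+1}(N_I-a_j),\qquad
\xi=\sum_j\sum_I(c_I-\E c_I)\chi_I .
\]
Since $(2\sqrt{a_j}+1)/b_j\lesssim2^{-j}$, we have $|\xi|\lesssim1$.

Let $x=[t_0,t_0+\ell_0)$, and let $I_j$ be the cell of level $j$ that contains $t_0$, if there is one. Then $\nabla_x\xi=\sum_jd_j\chi_{I_j}$ with $0\le d_j\le\one[\ell_0>\theta_j]/b_j$, and each upper bound is attained with probability at least $3/4$. If $\ell_0>\theta_j$, then $\int_x\chi_{I_j}$ is the distance from $t_0$ to the boundary of $I_j$. This is nonnegative and averages $\theta_j/4$. Hence $g_T\gtrsim G_2T$ for large $T$.

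Fix $\ell$, and let $H_j(t)=\int_t^{t+\ell}\chi_{I_j}$ and $m_j=\min(\ell,\theta_j)$. Then $|H_j|\le m_j$, and $H_j(t)=0$ unless $t$ or $t+\ell$ lies in $I_j$. So for $i\le j$,
\[
\int|H_iH_j|\le2\theta_im_im_j\le2\cdot2^{-(j-i)/2}\bigl(\sqrt{\theta_i}\,m_i\bigr)\bigl(\sqrt{\theta_j}\,m_j\bigr).
\]
It follows that $\int(\sum_jd_jH_j)^2\lesssim\sum_jd_j^2\theta_jm_j^2$. Since $\int m_j^2\ell^{-1}d\nu=b_j$, we get $\mathcal E(\nabla_x\xi)\lesssim\sum_j\one[\ell_0>\theta_j]\,\theta_j/b_j$. The integral of this sum over $x$ is $G_2T$, and the lemma gives $\Loff\gtrsim G_2$.

\emph{Combining the bounds.} Splitting $\Lambda=\int dn/(\Lambda+b)$ at the points $\theta_j$ gives
\[
\Lambda\le4+4\sum_j\frac{n(\theta_j)}{b_j}\le4+4\sum_j\Bigl(1+\frac{a_j}{b_j}\Bigr).
\]
The terms with $a_j\ge b_j/2$ sum to $O(G_2)$. If $j\ge1$ and $a_j<b_j/2$, then Lemma~\ref{lem:basic}(a) gives $W(\theta_j)-W(\theta_{j-1})\ge b_j/2-b_j/4$ and $n(\theta_j)\le3b_j/2$. The lengths in $(\theta_{j-1},\theta_j]$ then contribute $\Omega(1)$ to $G_1$. As $G_1\ge1/2$, we conclude that $\Lambda\lesssim G_1+G_2\lesssim\Loff$. \qed

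\section{Linear Price Corrections}\label{app:linear}

A \emph{stream} is the set of jobs selected by a randomized online rule that sees ranks and may ignore the capacity. Its loss is defined as before. From now on we allow $k=\int\ell\,d\nu$ to be any real number that is at least $1$.

\begin{lemma}\label{lem:reduce}
Let $H$ denote either $\Lambda$ or $\Lambda\log^4(2k)$. Suppose that every $\nu$ in a class closed under scalar multiples has a stream with loss $O(H)$ whose occupancy never exceeds $k+O(H)$. Then every instance in the class has a pricing scheme with loss $O(H)$.
\end{lemma}

\begin{proof}
Let $CH\ge1$ be the bound on the excess occupancy. If $CH>k/2$, decline all jobs. Otherwise discard each job independently with probability $CH/k$. This replaces $\nu$ by $(1-CH/k)\nu$. It lowers the fluid bound by $O(H)$ and, by \eqref{eq:Lambda}, does not increase $H$. The stream for the new measure therefore fits on $k$ servers.

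To implement the stream by prices, let $Z$ be the set of ranks that its rule would accept for the current job, and post the price $v(|Z|)$. Then feed the rule a fictitious rank, uniform on $Z$ if the job accepts and uniform on the complement otherwise. The accepted intervals have the same law as in the stream. The expected credit does not decrease, since $\Phi(|Z|)\ge\int_Z\phi$.
\end{proof}

The streams below and their occupancy bounds depend only on $\nu$ and $q$. The resulting schemes are therefore the same for all objectives. We will also use the following observation.

\begin{lemma}\label{lem:delete}
Suppose that the occupancy $Y$ of a stream has $\limsup_{\tau\to\infty}\Pr[Y(\tau)>k']\le\epsilon$. Deleting the jobs that arrive when $Y(t-)>k'$ gives a stream of occupancy at most $k'+1$ and adds $O(\epsilon k)$ to the loss.
\end{lemma}

\begin{proof}
The occupancy bound is clear. The event $Y(t-)>k'$ is predictable, so credit is deleted at an expected rate of at most $\Pr[Y(t-)>k']\,k\int|\phi|$.
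\end{proof}

A \emph{control} $\kappa(t,\ell)$ is a relative change in the acceptance rate of length $\ell$ at time $t$. Its \emph{energy} is $\iint\ell\kappa^2\,d\nu\,dt$, and its effect on the occupancy is
\[
\mathcal A\kappa(\tau)=\iint\kappa(t,\ell)\,\one[t\le\tau<t+\ell]\,\nu(d\ell)\,dt .
\]
A \emph{filter} is a bounded measurable family of controls $K(t,\ell;\ell_0)$, indexed by a length $\ell_0$ and vanishing for $t<0$. Its \emph{residual} is $r(\cdot\,;\ell_0)=\one_{[0,\ell_0)}-\mathcal AK(\cdot,\cdot\,;\ell_0)$. For a function $f(t;\ell_0)$, let
\[
[f]=\Bigl(\iint f^2\,dt\,\nu(d\ell_0)\Bigr)^{1/2}+\sup|f| .
\]
We put $U(\ell)=[K(\cdot,\ell;\cdot)]$ and $\mathcal C=\int\ell U^2d\nu$.

A filter defines \emph{stream $0$} as follows. Color each job red or blue by a fair coin. Accept a blue job if $z\le1$, and a red job if $z\le1+2\hat u(t,\ell)$, where
\[
\hat u=\operatorname{clip}_{h/2}u,\qquad
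u(t,\ell)=-\int_{0\le t_0<t}K(t-t_0,\ell;\ell_0)\,M(dt_0,d\ell_0).
\]
Here $M$ is the counting measure of the accepted jobs minus its compensator $(1+\hat u)\,dt\,d\nu$. Between arrivals this is a Volterra equation with a bounded kernel and a Lipschitz nonlinearity. It therefore has a unique solution, which is predictable. Let $Y_0$ be the occupancy of stream $0$.

\begin{lemma}\label{lem:filter}
Stream $0$ has loss $O(\mathcal C)$. For all $p\ge1$ and all times,
\[
\|u(t,\ell)\|_p\lesssim pU(\ell),\qquad \|Y_0(\tau)-n(\tau)\|_p\lesssim p[r]+p^2\mathcal C .
\]
\end{lemma}

\begin{proof}
The compensator is at most $2\,dt\,d\nu$, and $e^x-1-x\le x^2$ for $|x|\le1$. For deterministic $f$, the exponential supermartingale therefore gives $\E\exp(\pm\int f\,dM/[f])\le e^2$. So $\|\int f\,dM\|_p\lesssim p[f]$, which proves the bound on $u$. By Fubini's theorem,
\[
Y_0(\tau)=n(\tau)+\int r(\tau-t_0;\ell_0)\,dM+\mathcal A(\hat u-u)(\tau).
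\]
Since $|\hat u-u|\le2u^2/h$, the last term has $L^p$ norm $O(\int\ell\sup_t\|u(t,\ell)\|_{2p}^2\,d\nu)=O(p^2\mathcal C)$.

By \eqref{eq:Gamma}, the expected rate of credit at time $t$ is
\[
k\Phi(1)+\int\ell\,\E\bigl[\mu\hat u-\tfrac12\Gamma(1+2\hat u)\bigr]d\nu .
\]
As $\E u=0$, we have $|\E\hat u|\le\E|\hat u-u|\lesssim\E u^2$. So the integral is $O(\mathcal C)$ in absolute value.
\end{proof}

Both of our filters will be bounded in terms of $S(\ell)=\sup\{\rho_s(\ell)/b(s):b(s)\ge\Lambda\}$, where the supremum of the empty set is $0$. Group the values of $s$ according to $2^j\Lambda\le b(s)<2^{j+1}\Lambda$. Since $\rho_s$ increases with $s$, we get
\begin{equation}\label{eq:S}
\int\ell S^2d\nu\le\sum_{j\ge0}\frac{2^{j+1}\Lambda}{(2^j\Lambda)^2}=\frac4\Lambda .
\end{equation}
We also write $b^+(s)=b(s)-W(s)=s^2\int_{(s,\infty)}\ell^{-1}d\nu$. Finally, $\psi_s$ is the probability density $\psi_s(t)=\nu((t,s])/W(s)$ on $[0,s]$, or the point mass at $0$ if $W(s)=0$.

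\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $R(s)=\int_0^s(\Lambda+b(t))^{-1}dt$, so that $\int R\,d\nu=\Lambda$.

\begin{lemma}\label{lem:echo}
Let $\beta$ be an $O(1/s)$-Lipschitz function supported in a subinterval of $[0,\infty)$ of length $O(s)$. There is a control $\kappa$, vanishing for $t<0$, with energy $O(R(s))$ and
\[
|\kappa(t,\ell)|\lesssim S(\ell)+\frac1{\Lambda+W(\ell)},
\]
such that $e=\psi_s*\beta-\mathcal A\kappa$ satisfies $|e|\lesssim1$ and $\int e^2\lesssim\Lambda R(s)$.
\end{lemma}

\begin{proof}
Let $V=\Lambda+W(s)$ and $N=\max(1,\lceil\sqrt{b^+(s)/V}\rceil)$. Then $b(s/N)\le W(s)+b^+(s)/N^2\le2V$, so $R(s)\ge s/(3NV)$. The control will be a sum $\kappa_1+\kappa_2$.

We first use long jobs to spread $\beta$ out. If $N=1$, put $\kappa_1=0$ and $\tilde\beta=\beta$. Otherwise let $m$ be the probability measure with $dm/d\nu=s^2\one[\ell>s]/(\ell b^+(s))$, and put
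\[
J=\sum_{i=0}^{N-1}\Bigl(1-\frac iN\Bigr)\psi_s*\beta*m^{*i},\qquad
\kappa_1(t,\ell)=J'(t)\frac{dm}{d\nu}(\ell),\qquad
\tilde\beta=\frac1N\sum_{i=1}^N\beta*m^{*i}.
\]
Then $\mathcal A\kappa_1=J-J*m=\psi_s*(\beta-\tilde\beta)$. The steps of $m$ exceed $s$, so $\sum_im^{*i}$ gives mass $O(1)$ to any interval of length $O(s)$. Hence $|J'|\lesssim1/s$ and $|\tilde\beta|\lesssim1/N$. Also $\int|J'|\lesssim N$ and $\int|\tilde\beta|\lesssim s$. The energy of $\kappa_1$ is therefore
\[
\frac{s^2}{b^+(s)}\int(J')^2\lesssim\frac{Ns}{b^+(s)}\lesssim\frac s{NV}.
\]
Since $b^+(s)>V$, we have $b(s)\ge\Lambda$ and $b^+(s)\ge b(s)/2$, so $|\kappa_1|\lesssim S(\ell)$.

For every $N$ we now have $|\tilde\beta|\lesssim1$ and $\int\tilde\beta^2\lesssim s/N$. If $W(s)\ge\Lambda$, put $\kappa_2=\tilde\beta(t)\one[\ell\le s]/W(s)$. Its effect is $\psi_s*\tilde\beta$, so $e=0$. Its energy is $O(s/(NV))$, and $|\kappa_2|\lesssim1/(\Lambda+W(\ell))$. If $W(s)<\Lambda$, put $\kappa_2=0$. Then $e=\psi_s*\tilde\beta$ and $\int e^2\lesssim s/N\lesssim\Lambda s/(NV)$.
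\end{proof}

Fix $\ell_0$. Let $I=\lceil\log_2(2k)\rceil$ and $s_i=2^{-i}\ell_0$, and let $\upsilon_i$ be the uniform density on $[0,s_i]$. Define
\[
f_i=\one_{[0,\ell_0)}*\upsilon_i*\psi_{s_i}*\psi_{s_{i+1}}\qquad(0\le i\le I).
\]
The function $f_0$ has the form $\psi_{s_0}*\beta$ required by Lemma~\ref{lem:echo}. For $i\ge1$,
\[
f_i-f_{i-1}=\psi_{s_i}*\bigl(\beta_i-\beta_i(\cdot-\ell_0)\bigr),\qquad
\beta_i=\one_{[0,\infty)}*(\upsilon_i*\psi_{s_{i+1}}-\upsilon_{i-1}*\psi_{s_{i-1}}),
\]
and $\beta_i$ is $(2/s_i)$-Lipschitz with support in $[0,4s_i]$. Thus $f_I$ is a sum of $2I+1$ functions to which the lemma applies. Let $K(\cdot,\cdot\,;\ell_0)$ be the sum of the corresponding controls.

The function $f_I$ differs from $\one_{[0,\ell_0)}$ by at most $1$, on a set of measure $O(\ell_0/k)$. Moreover, $R(s_i)\le R(\ell_0)$ and $\int\ell(\Lambda+W)^{-2}d\nu\le1/\Lambda$. With \eqref{eq:S} and the triangle inequality, this gives $\mathcal C\lesssim I^2\Lambda$ and $[r]\lesssim I\Lambda$.

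Lemma~\ref{lem:filter} with $p=I$ and Markov's inequality now show that $\Pr[Y_0(\tau)>k+CI^4\Lambda]\le e^{-I}\le1/k$ for a suitable constant $C$. Lemmas~\ref{lem:delete} and~\ref{lem:reduce} complete the proof. \qed

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

Let $\nu$ have a nonincreasing density $g$. Put $B=\Lambda+4\asymp\Lambda$ and $A=256$. By Theorem~\ref{thm:lower} and Lemma~\ref{lem:reduce}, it suffices to find a stream with loss $O(B)$ and occupancy at most $k+O(B)$. If $k\le A^8B$, the empty stream will do. So assume that $k>A^8B$, and choose $\delta$ with $b(\delta)=B$. By Lemma~\ref{lem:basic}(c),
\begin{equation}\label{eq:budget}
\int_\delta^\infty\frac{\nb}{b}\le2B,\qquad n(s)\le2Bb(s)\quad\text{for }s\ge\delta .
\end{equation}

\subsection{A filter without logarithmic factors}

\begin{lemma}\label{lem:goodfilter}
There is a filter with $[r]\lesssim B$, $\mathcal C\lesssim B$, and $U(\ell)^2\lesssim B/b(\ell)$.
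\end{lemma}

\begin{proof}
Let $\beta$ be $O(1/s)$-Lipschitz and supported in $[a,a+s]$. We first find a control $\kappa$, supported on $t\in[a-s,a+s]$, with
\begin{equation}\label{eq:bump}
\mathcal A\kappa=\beta,\qquad|\kappa(t,\ell)|\lesssim\rho_s(\ell)/b(s).
\end{equation}

\emph{Case 1: $W(s)\ge b(s)/2$.} Define $\kappa(t,\ell)g(\ell)=-\partial_\ell\bigl(\beta(t+\ell)\psi_s(\ell)\bigr)$. Then $\mathcal A\kappa(\tau)=\int_{t\le\tau}\beta(\tau)\psi_s(\tau-t)\,dt=\beta(\tau)$. Since $g$ is nonincreasing, $\psi_s(\ell)\le sg(\ell)/W(s)$. Hence $|\kappa|\lesssim\one[\ell\le s]/W(s)$.

\emph{Case 2: $b^+(s)>b(s)/2$.} Consider the probability density $\vartheta(x)=s^2g(x)\one[x>s]/(xb^+(s))$, and define $\kappa(t,\ell)g(\ell)=\beta'(t)\vartheta(t+\ell-a)$. Then $\mathcal A\kappa(\tau)=\beta(\tau)\int_{\tau-a}^\infty\vartheta=\beta(\tau)$. For $t\ge a$ we have $g(t+\ell-a)\le g(\ell)$. Hence $|\kappa|\lesssim s/(\max(s,\ell)\,b^+(s))$.

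In both cases the defining expression vanishes where $g(\ell)=0$, and we put $\kappa=0$ there. This proves \eqref{eq:bump}.

If $\ell_0<64\delta$, let $K(\cdot,\cdot\,;\ell_0)=0$. Otherwise put $d(t)=\min(t,\ell_0-t)$, and choose points $16\delta=x_0<\dots<x_N=\ell_0-16\delta$ with $\int_{x_i}^{x_{i+1}}dt/d(t)\in[1/16,1/8]$. For $0<i<N$, let $\beta_i$ be the piecewise linear hat function with value $1$ at $x_i$ and support $[a,a+s]=[x_{i-1},x_{i+1}]$. On this interval $\ln d$ varies by at most $1/4$. It follows that $\beta_i$ is $O(1/s)$-Lipschitz, that $s\ge2\delta$, and that $2s\le d(t)\lesssim s$ on $[a-s,a+s]$. These enlarged intervals have length at most $1$ in the metric $dt/d(t)$, so each $t$ lies in $O(1)$ of them.

Let $K(\cdot,\cdot\,;\ell_0)$ be the sum of the controls \eqref{eq:bump} for the $\beta_i$. By Lemma~\ref{lem:basic}(b),
\[
|K(t,\ell;\ell_0)|\lesssim\one[d(t)\ge\delta]\,\rho_{d(t)}(\ell)/b(d(t)).
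\]
The hats sum to $1$ on $[x_1,x_{N-1}]$. So the residual lies in $[0,1]$ and is supported on a set of measure $O(\min(\ell_0,\delta))$, and $[r]\lesssim\sqrt{n(\delta)}+1\lesssim B$. Also,
\[
U(\ell)^2\lesssim\int_\delta^\infty\frac{\nb(s)\rho_s(\ell)^2}{b(s)^2}\,ds+S(\ell)^2 .
\]
Integrating against $\ell\,d\nu$ and using \eqref{eq:S} and \eqref{eq:budget} gives $\mathcal C\lesssim B$. Using $\rho_s(\ell)^2/b(s)\le1/b(\ell)$ instead gives $U(\ell)^2\lesssim B/b(\ell)$.
\end{proof}

From now on, stream $0$ uses this filter.

\subsection{The stages}

\emph{Scales.} Let $J\ge8$ be the largest integer with $A^JB<k$. By Lemma~\ref{lem:basic}(d), $J\lesssim B$. For $0\le j\le J$ choose $s_j$ with $b(s_j)=A^jB$, taking $s_0=\delta$. Lemma~\ref{lem:basic}(b) gives $s_{j+1}\ge16s_j$. For $j<J$ put
\[
w_j=1+\frac{s_{j+1}\nb(s_{j+1})}{b(s_{j+1})}\le1+2\int_{s_j}^{s_{j+1}}\frac\nb b .
\]
By \eqref{eq:budget}, $\sum_jw_j\lesssim B$.

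Let $m^*$ be the largest integer with $2\cdot4^{m^*}\le J$. For $1\le m\le m^*$, let $j(m)$ minimize $w_j$ over $4^m\le j<2\cdot4^m$, and put
\[
\sigma_m=s_{j(m)},\qquad\theta_m=s_{j(m)+1},\qquad
\Delta_m=C_04^mw_{j(m)}+2^{-m}B,\qquad k_m=k+\sum_{i\le m}\Delta_i .
\]
Here $C_0$ is a large constant that depends only on $h$. We set $\sigma_0=0$ and $k_0=k$. By the choice of $j(m)$, we have $k_{m^*}=k+O(B)$. Moreover,
\begin{equation}\label{eq:scales}
b(\sigma_m)\ge A^{4^m}B,\qquad b(\theta_m)=Ab(\sigma_m)\le A^{2\cdot4^m}B,\qquad k\le A^{8\cdot4^{m^*}}B,
\end{equation}
and $\sigma_m\ge16\theta_{m-1}$ for $m\ge2$.

Let $D=B^{1/4}$. We claim that
\begin{equation}\label{eq:trunc}
\int_0^{Ds}\ell\rho_s^2\,d\nu\ge b(s)/16\qquad\text{for }s\ge\delta .
\end{equation}
Indeed, by \eqref{eq:budget} the lengths above $4Bs$ contribute at most $n(s)/(4B)\le b(s)/2$ to $b(s)$. Since $g$ is nonincreasing, $\int_s^{Ds}g\,d\ell/\ell$ is at least a fraction $\ln D/\ln(4B)\ge1/8$ of $\int_s^{4Bs}g\,d\ell/\ell$. This proves the claim.

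Put $\gamma_m(\ell)=\rho_{\theta_m}(\ell)\one[\ell\le D\theta_m]$ and $\gamma_0=0$. These functions are nondecreasing in $m$ and nonincreasing in $\ell$, and
\begin{equation}\label{eq:gamma}
\gamma_{m-1}(\ell)\le\gamma_m(\ell)/16\qquad\text{for }\ell>\sigma_m .
\end{equation}

\emph{Stage $m$.} This stage turns stream $m-1$ into stream $m$, whose occupancy we denote by $Y_m$. Call a blue job with $\ell>\sigma_m$
\[
\text{\emph{marginal} if }\ \tfrac h4\gamma_m(\ell)\le1-z<\tfrac h2\gamma_m(\ell),\qquad
\text{\emph{spare} if }\ \tfrac h2\gamma_m(\ell)<z-1\le h\gamma_m(\ell).
\]
Divide time into cells of length $\theta_m$. A job has \emph{type} $(i,i')$ if it starts in cell $i$ and ends in cell $i'$. The stage is \emph{active} at time $t$ if $Y_{m-1}(t-)>k_{m-1}$. It does two things.
\begin{enumerate}
\item While active, it removes from stream $m-1$ every arriving job that has $\ell\le\sigma_m$ or is marginal.
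\item For each removed job of type $(i,i+d)$ with $d\ge5$, it adds the first unused spare job of type $(i+2,i+d-1)$, if there is one. It does so whether or not it is active at that time.
\end{enumerate}
This is an online rule. An added job starts more than $\theta_m$ after the job that it replaces, and it ends earlier. In particular, $Y_m\le Y_{m-1}\le Y_0$.

By induction, stream $m-1$ has the following structure on lengths $\ell>\sigma_{m-1}$:
\begin{itemize}
\item[($*$)] Its red jobs are those of stream $0$. It contains every blue job with $z\le1-h\gamma_{m-1}(\ell)$, and no blue job with $z>1+h\gamma_{m-1}(\ell)$.
\end{itemize}
By \eqref{eq:gamma}, it thus contains all marginal jobs of stage $m$ and none of its spare jobs. Define
\[
\epsilon_m=\limsup_{\tau\to\infty}\Pr[Y_m(\tau)>k_m].
\]

\begin{lemma}\label{lem:cost}
Stage $m$ adds $O(\epsilon_{m-1}b(\theta_m)+\sqrt B)$ to the loss.
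\end{lemma}

\begin{proof}
Write $\theta=\theta_m$. Activity is predictable, and its long-run probability is at most $\epsilon_{m-1}$. Removed jobs with $d\le4$ are shorter than $5\theta$. They cost $O(\epsilon_{m-1}W(5\theta))=O(\epsilon_{m-1}b(\theta))$ per unit time.

Removed jobs with $d\ge5$ are marginal and longer than $\theta$. Their long-run rate is at most $\epsilon_{m-1}\int_\theta^\infty(\theta/\ell)\,d\nu\le\epsilon_{m-1}b(\theta)/\theta$. A marginal or spare job has credit $\mu\ell+O(\theta)$, and a replacement is shorter by at most $5\theta$. So each replaced job costs $O(\theta)$, for a total of $O(\epsilon_{m-1}b(\theta))$.

It remains to count the jobs with $d\ge5$ that find no replacement. Let $P$ be the number of marginal jobs of type $(i,i+d)$, and $P'$ the number of spare jobs of type $(i+2,i+d-1)$. These are independent Poisson variables. Every job of the second type is shorter than every job of the first, and $g\gamma_m$ is nonincreasing. Comparing the two ranges of ranks, we get $\E P'\ge2\E P$. Hence
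\[
\E(P-P')^+\le\E\,2^{P-P'}=\exp(\E P-\E P'/2)\le1 .
\]
Each unreplaced job costs $O(d\theta)$, and marginal jobs have $d\le D+1$. There are $1/\theta$ cells per unit time, so these jobs cost $O(D^2)=O(\sqrt B)$.
\end{proof}

\subsection{Overflow becomes rare}

\begin{lemma}\label{lem:tail}
If $C_0$ is large enough, then $\epsilon_m\lesssim A^{-9\cdot4^m}$ for $1\le m\le m^*$.
\end{lemma}

\begin{proof}
Drop the index $m$ from $\sigma,\theta,\gamma,\Delta$, and write $w=w_{j(m)}$ and $a=4^m$. Fix a large time $\tau$. For the analysis, extend the Poisson process to negative times. The extra jobs belong to no stream. With probability tending to $1$ as $\tau\to\infty$ they all end before $\tau-\sigma$, and the pathwise inequalities below are stated on this event.

Let $\tau-s^*$ be the last time in $[0,\tau]$ at which stage $m$ is inactive. It exists because $Y_{m-1}(t-)$ is left-continuous and piecewise constant. Let $X$ be the number of jobs that are removed by stage $m$ during $(\tau-\sigma,\tau]$ and cover $\tau$. Their replacements have not started by time $\tau$, so
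\begin{equation}\label{eq:X}
Y_m(\tau)\le Y_{m-1}(\tau)-X .
\end{equation}

\emph{Case 1: $s^*\ge\sigma$.} Let $P$ count the blue jobs that arrive in $(\tau-\sigma,\tau]$, cover $\tau$, and either are marginal or have $\sigma_{m-1}<\ell\le\sigma$ and $z\le1/2$. By ($*$), $X\ge P$ in this case. The variable $P$ is Poisson, and by \eqref{eq:trunc},
\[
\E P=\frac{W(\sigma)-W(\sigma_{m-1})}4+\frac{h\sigma}8\int_\sigma^\infty\gamma\,d\nu
\ge\frac h8\Bigl(\frac1{16}-\frac1A\Bigr)b(\sigma).
\]
If $Y_m(\tau)>k_m$, then either $P<\E P/2$ or $Y_0(\tau)-n(\tau)>\E P/2$. We bound the first event by a Poisson tail bound, and the second by Lemmas~\ref{lem:filter} and~\ref{lem:goodfilter} with $p=9$. By \eqref{eq:scales}, the total probability is at most $e^{-\E P/8}+O((B/b(\sigma))^9)=O(A^{-9a})$.

\emph{Case 2: $s^*<\sigma$.} Call a job \emph{long} if $\ell>\sigma$. For $0\le s\le\sigma$ define three counts of long jobs.
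\begin{itemize}
\item $P^+(s)$ counts those that arrive in $(\tau-s,\tau]$ and are either red with $z\le1$, or blue and not marginal with $z\le1+h\gamma/16$.
\item $P^-(s)$ counts those that end in $(\tau-s,\tau]$ and are either red with $z\le1$, or blue with $z\le1-h\gamma/16$.
\item $Q(s)$ counts the red ones that arrive or end in $(\tau-s,\tau]$ and have $z$ between $1$ and $1+2\hat u(t,\ell)$. Here $\hat u=0$ at negative times.
\end{itemize}
We have $Y_{m-1}(\tau-s^*)\le k_{m-1}+1$. After that time the stage removes every arrival that is marginal or not long. A long job that ends in $(\tau-s^*,\tau]$ started before $\tau-s^*$. So ($*$), \eqref{eq:gamma}, and \eqref{eq:X} give
\[
Y_m(\tau)\le k_{m-1}+1+P^+(s^*)-P^-(s^*)+Q(s^*).
\]
Put $\omega=\int_\sigma^\infty\gamma\,d\nu$ and $\eta=h\omega/32$. It suffices to show that, except with probability $O(A^{-9a})$, all $s\le\sigma$ satisfy
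\begin{equation}\label{eq:two}
P^+(s)-P^-(s)+\eta s\le\Delta/2-1\qquad\text{and}\qquad Q(s)\le\Delta/2+\eta s .
\end{equation}
We first record two bounds on $\omega$. The first uses $\theta\rho_\theta\ge\ell\rho_\theta^2$ and \eqref{eq:trunc}:
\begin{equation}\label{eq:omega}
\theta\omega\ge\frac{b(\theta)}{16}-W(\sigma)\ge\frac{b(\theta)}{32},\qquad
\sigma\omega\le\int\ell\rho_\sigma\rho_\theta\,d\nu\le b(\theta).
\end{equation}
Since $\gamma=1$ on $(\sigma,\theta]$, it follows that $\omega\le\nb(\sigma)\le\omega+\nb(\theta)\le32w\omega$.

Consider the first inequality in \eqref{eq:two}. No long job both arrives and ends in $(\tau-\sigma,\tau]$. So $P^+$ and $P^-$ are independent Poisson processes in $s$, with rates
\[
\nb(\sigma)+\frac{h\omega}{32}-\frac{h\omega}8=\nb(\sigma)-3\eta\qquad\text{and}\qquad\nb(\sigma)-\eta .
\]
For $\alpha=\eta/(2\nb(\sigma))\le1$, the process $\exp(\alpha(P^+(s)-P^-(s)+\eta s))$ is therefore a supermartingale. As $\alpha\gtrsim1/w$ and $\Delta\ge C_0aw$, the first inequality fails with probability at most $e^{-\alpha(\Delta/2-1)}\le A^{-9a}$.

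Now consider the second inequality. For fixed $s$, we count the jobs of $Q(s)$ in order of arrival. The total compensator is $\hat Q(s)=\iint|\hat u|\,dt\,d\nu$, where the integral is over $\ell>\sigma$ and over those $t$ for which $t$ or $t+\ell$ lies in $(\tau-s,\tau]$. By Lemma~\ref{lem:goodfilter}, Cauchy--Schwarz, \eqref{eq:scales}, and \eqref{eq:omega},
\[
\int_\sigma^\theta U\,d\nu\lesssim\sqrt{\frac B{b(\sigma)}}\;\omega\le A^{-a/2}\omega,\qquad
\int_\theta^\infty U\,d\nu\le\frac{\sqrt{\mathcal C\,b(\theta)}}\theta\lesssim A^{-a/2}\omega .
\]
Minkowski's inequality and Lemma~\ref{lem:filter} give $\|\hat Q(s)\|_{20}\lesssim A^{-a/2}\eta s$. The exponential supermartingale gives $\E\exp(Q(s)-(e-1)\hat Q(s))\le1$. Hence, for $x\ge\max(\Delta,\eta s)/2$,
\[
\Pr[Q(s)>x]\le\Pr[\hat Q(s)>x/4]+e^{-x/2}\lesssim A^{-10a}.
\]
Apply this with $s=\min(2^i\Delta/\eta,\sigma)$ and $x=2^{i-1}\Delta$, for $i=0,1,\dots$ until $s=\sigma$. There are $O(a)$ values of $i$, because $\eta\sigma/\Delta\le2^mb(\theta)/B\le2^mA^{2a}$. Since $Q$ is nondecreasing, the bounds $Q(s)\le x$ for these values imply the second inequality in \eqref{eq:two} for all $s\le\sigma$. It therefore fails with probability $O(aA^{-10a})=O(A^{-9a})$.
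\end{proof}

\subsection{Completing the proof}

Stream $0$ has loss $O(B)$ by Lemmas~\ref{lem:filter} and~\ref{lem:goodfilter}. Since $J\lesssim B$, we have $m^*\lesssim\log B$. By Lemmas~\ref{lem:cost} and~\ref{lem:tail} and by \eqref{eq:scales}, the stages add at most a constant times
\[
A^8B+\sum_{m\ge2}A^{-9\cdot4^{m-1}}A^{8\cdot4^{m-1}}B+m^*\sqrt B\lesssim B .
\]
Finally, apply Lemma~\ref{lem:delete} to stream $m^*$ with $k'=k_{m^*}$. By \eqref{eq:scales}, this adds $O(\epsilon_{m^*}k)=O(B)$ to the loss. The resulting stream has loss $O(B)$ and occupancy at most $k_{m^*}+1=k+O(B)$, as required. \qed

\end{document}
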